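\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\proj}{\mathsf{Proj}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{A Short Proof of the Tracking Theorem for\\
Model-Free Primal-Dual Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the tracking theorem
of Chen, Bernstein, Devraj, and Meyn for their model-free primal-dual
method. One change of variables removes both the periodic exploration
signal and the periodic projection. In the new variable, the error
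contracts at every step up to a small additive term. No differential
equation, averaged algorithm, or external convergence theorem is used,
and the step-size range and contraction factor are the original ones.
Three examples show how the statement has to be read. In particular, the
bound is false in general if the primal variable is projected at every
step.
\end{abstract}

\section{Introduction}

This paper concerns feedback algorithms that follow the solution of a
time-varying network optimization problem using only output
measurements. Chen, Bernstein, Devraj, and Meyn \cite{chen} proposed a
primal-dual method of this type, in which gradients are estimated along a
periodic exploration signal $\xi_k$. Their main theorem states that the
iterates $z_k$ approach the desired trajectory $z_k^*$ linearly, with
\begin{equation}\label{eq:goal}
\limsup_{k\to\infty}\|z_k-z_k^*\|\le
\frac{\alpha\epsilon_\phi+\sigma}{1-c}.
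\end{equation}
Here $\alpha$ is the step size, $\sigma$ bounds the motion of $z_k^*$,
$c$ is the contraction factor of the model-based method, and
$\epsilon_\phi$ collects the approximation errors.

The idea of our proof is visible in the stylized recursion
\[
x_{k+1}=x_k-\alpha\,\xi_k\xi_k^\T\nabla F(x_k).
\]
The gain $\xi_k\xi_k^\T$ has rank one, but its mean over a period is the
identity. Thus $S_k:=\sum_{i<k}(\xi_i\xi_i^\T-I)$ is bounded. Along
bounded trajectories, $\tilde x_k:=x_k+\alpha S_k\nabla F(x_k)$ then
satisfies
\[
\tilde x_{k+1}=\tilde x_k-\alpha\nabla F(\tilde x_k)+O(\alpha^2),
\]
which is ordinary gradient descent with a small error. A projection
applied once every $T$ steps acts as a second periodic gain,
$0,\dots,0,T$, again with mean one. We remove it in the same way.

The argument in \cite{chen} has three stages. It averages a
continuous-time model of the primal step, passes informally from that
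model to an inexact discrete primal-dual iteration, and then invokes two
lemmas and a theorem from \cite{bds}. Lemma~\ref{lem:step} below replaces
these stages with one inequality for the discrete algorithm itself.

\subsection*{Literature Review}

Two-point gradient estimates go back to Kiefer and Wolfowitz \cite{kw}.
Simultaneous perturbations appear in \cite{spall}, and deterministic ones
in \cite{bfmw}. The regularized Lagrangian comes from \cite{kns}, and the
model-based version of \eqref{eq:goal} is due to \cite{bds}. Among later
papers, \cite{bccw} works from the same averaged iteration as
\cite{chen}, while others treat random exploration \cite{he,mb} or
continuous-time and hybrid dynamics \cite{pt}. We know of no other proof
of the theorem of \cite{chen}.

Both parts of our change of variables have precedents. The term
containing $S_k$ is the periodic case of the classical Poisson-equation
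corrector of stochastic approximation \cite{bmp}; see
\cite[App.~C]{zigzag} for a recent gradient-free use. The term that
removes the projection adapts the shifted limit points of Mishchenko,
Khaled, and Richt\'arik \cite{mkr20,mkr21}. The closest analysis is
\cite{mkr21}, which treats a static sum of convex functions with one
proximal step per epoch. It does not apply here, because the maps
$\xi_k\xi_k^\T\nabla F$ need not be monotone. Our contribution is to
combine the two devices in a one-step estimate that also handles the dual
projection and moving constraint sets.

\paragraph*{Organization}
Sections~\ref{sec:frame} and~\ref{sec:alg} recall the problem and the
algorithm. The theorem is proved in Section~\ref{sec:conv}.
Section~\ref{sec:scope}, which the proof does not use, compares our
formulation with that of \cite{chen}. Section~\ref{sec:concl} concludes.

\section{Network Optimization Framework}\label{sec:frame}

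At time $k\ge1$, an input $x\in\R^n$ produces the output
$y_k(x)=Cx+Dw_k$, where $w_k$ is exogenous. The target problem is
\[
\min_{x\in\cX_k} f^{(k)}(x)+f_0^{(k)}(y_k(x))
\quad\text{s.t.}\quad g^{(k)}(y_k(x))\le0,
\]
where $f^{(k)}$ is the sum of the local costs and $g^{(k)}$ has $M$
components. Put $G_k(y,\lambda):=f_0^{(k)}(y)+\lambda^\T g^{(k)}(y)$. For
$p,d>0$ and $z=(x,\lambda)$, the regularized Lagrangian is
\[
\cL_k(z):=f^{(k)}(x)+G_k(y_k(x),\lambda)
+\tfrac p2\|x\|^2-\tfrac d2\|\lambda\|^2 .
\]
Its saddle point over $\cX_k\times\cD_k$ is denoted
$z_k^*=(x_k^*,\lambda_k^*)$, and
$\phi_k:=(\nabla_x\cL_k,-\nabla_\lambda\cL_k)$.

\begin{assumption}\label{a:sets}
The sets $\cX_k\subset\R^n$ and $\cD_k\subset\R_+^M$ are nonempty,
closed, convex, and uniformly bounded.
\end{assumption}

\begin{assumption}\label{a:smooth}
The functions $f^{(k)},f_0^{(k)},g_j^{(k)}$ are convex with Lipschitz
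gradients, and $f_0^{(k)},g_j^{(k)}$ have Lipschitz Hessians. The
Lipschitz constants, and the gradients at $x=0$, $y=y_k(0)$, are bounded
uniformly in $k$.
\end{assumption}

\begin{assumption}\label{a:var}
For every $x$, each of $\nabla f^{(k)}(x)$, $\nabla f_0^{(k)}(y_k(x))$,
and $\nabla g_j^{(k)}(y_k(x))$ changes by at most $e_f$ from one time
step to the next.
\end{assumption}

Uniform bounds on the sets and gradients are implicit in \cite{chen};
the results it imports from \cite{bds} are proved under bounds of this
kind. Assumption~\ref{a:smooth} makes $\phi_k$ Lipschitz on bounded sets,
uniformly in $k$.

We use three elementary facts. First, on $\R^n\times\R^M_+$,
\begin{equation}\label{eq:mono}
(\phi_k(z)-\phi_k(z'))^\T(z-z')\ge\eta_\phi\|z-z'\|^2
\end{equation}
with $\eta_\phi=\min\{p,d\}$. Indeed, strong convexity and concavity give
\[
\cL_k(x',\lambda)-\cL_k(x,\lambda')\ge
\phi_k(z)^\T(z'-z)+\tfrac{\eta_\phi}{2}\|z-z'\|^2 ;
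\]
exchange $z$ and $z'$ and add. Any larger valid $\eta_\phi$ may be used
below. Second, optimality of $z_k^*$ means that for all $t\ge0$,
\begin{equation}\label{eq:fix}
\begin{aligned}
x_k^*&=\proj_{\cX_k}\{x_k^*-t\nabla_x\cL_k(z_k^*)\},\\
\lambda_k^*&=\proj_{\cD_k}\{\lambda_k^*+t\nabla_\lambda\cL_k(z_k^*)\}.
\end{aligned}
\end{equation}
Third, projections onto closed convex sets are firmly nonexpansive: if
two points differ by $b$ and their projections differ by $a$, then
$a^\T(b-a)\ge0$, that is,
\begin{equation}\label{eq:firm}
\|a\|^2+\|b-a\|^2\le\|b\|^2 .
\end{equation}

\section{Model-Free Primal-Dual Method}\label{sec:alg}

Let $T$ be the period of the exploration signal, counted in time steps.
Set $\chi_k=1$ if $T$ divides $k$, and $\chi_k=0$ otherwise. Let $\Pi_k$
be the projection onto $\cX_k\times\cD_k$ if $\chi_k=1$, and onto
$\R^n\times\cD_k$ if $\chi_k=0$.

\medskip\hrule\smallskip
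\noindent\textbf{Model-Free Primal-Dual Algorithm \cite{chen}}
\smallskip\hrule\smallskip

\noindent Fix $\alpha,\epsilon>0$ and $z_1\in\cX_1\times\cD_1$. For
$k=1,2,\dots$:

\noindent\textbf{[S1] (exploration):} Obtain measurements $\hat y_k^\pm$
and $\hat y_k$ of the outputs $y_k(x_k\pm\epsilon\xi_k)$ and $y_k(x_k)$.

\noindent\textbf{[S2] (approximate gradient):} Form
$\hat\phi_k=(\hat\phi_k^x,\hat\phi_k^\lambda)$ by
\begin{align*}
\hat\phi_k^x&:=\nabla f^{(k)}(x_k)+px_k\\
&\qquad+\frac{\xi_k}{2\epsilon}
 \big[G_k(\hat y_k^+,\lambda_k)-G_k(\hat y_k^-,\lambda_k)\big],\\
\hat\phi_k^\lambda&:=d\lambda_k-g^{(k)}(\hat y_k).
\end{align*}

\noindent\textbf{[S3] (primal-dual step):} Set
$z_{k+1}=\Pi_k\{z_k-\alpha\hat\phi_k\}$.
\smallskip\hrule\medskip

\begin{remark}
The dual variable is projected at every step and the primal variable once
per period. This is the setting of the theorem in
\cite[Sec.~IV-B]{chen}. The conclusion of that paper leaves open the case
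of primal projection at every step, to which we return in
Section~\ref{sec:every}.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

\begin{assumption}\label{a:err}
Every measurement in [S1] has error at most $e_y$ in norm.
\end{assumption}

\begin{assumption}\label{a:probe}
The sequence $\xi_k$ has period $T$, and
$\frac1T\sum_{k=1}^T\xi_k\xi_k^\T=I$.
\end{assumption}

For instance, the components of $\xi_k$ may be
$\sqrt2\sin(2\pi m_ik/T)$ with distinct integers $0<m_i<T/2$.

Throughout this section, Assumptions~\ref{a:sets}--\ref{a:probe} hold and
$\alpha\le2/\eta_\phi$. The quantities $\epsilon$ and $e_y/\epsilon$
range over an arbitrary fixed bounded interval. Constants in $O(\cdot)$
depend only on this interval, the dimensions, $C,p,d,\eta_\phi,T$, and
the bounds in Assumptions~\ref{a:sets} and~\ref{a:smooth}. We identify
$x\in\R^n$ with $(x,0)\in\R^{n+M}$ and write
\begin{gather*}
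\delta:=\alpha+\epsilon^2+e_f+e_y/\epsilon,\\
u_k:=C^\T\nabla_yG_k(y_k(x_k),\lambda_k),\qquad
v_k:=\nabla_x\cL_k(z_k^*).
\end{gather*}

\begin{lemma}\label{lem:taylor}
We have $z_k=O(1)$ and
\begin{equation}\label{eq:dec}
\hat\phi_k=\phi_k(z_k)+(\xi_k\xi_k^\T-I)u_k+r_k,
\end{equation}
where $r_k=O(\epsilon^2+e_y/\epsilon)$.
\end{lemma}

\begin{proof}
The dual iterates are bounded by projection. Since
$\hat y_k^+-\hat y_k^-=O(\epsilon)$ and the gradients grow at most
linearly, $\hat\phi^x_k=O(1+\|x_k\|)$. The primal iterate returns to a
fixed bounded set every $T$ steps, so it is bounded as well.

Replacing measurements by true outputs therefore changes $\hat\phi_k$ by
$O(e_y/\epsilon)$. After this replacement, the bracket in [S2] equals
$2\epsilon\,\xi_k^\T u_k+O(\epsilon^3)$ by Taylor's formula, because the
quadratic terms cancel.
\end{proof}

\subsection{Corrected Primal-Dual Step}

The sums
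\[
S_k:=\sum_{i=1}^{k-1}(\xi_i\xi_i^\T-I),\qquad
j_k:=\sum_{i=1}^{k-1}(1-T\chi_i)
\]
are periodic and vanish when $k\equiv1\pmod T$. Define
\[
\tilde z_k:=z_k+\alpha(S_ku_k+j_kv_k),\qquad
E_k:=\|\tilde z_k-z_k^*\|.
\]
Then $\tilde z_k=z_k+O(\alpha)$ for all $k$, and $\tilde z_k=z_k$ when
$k\equiv1\pmod T$.

\begin{lemma}\label{lem:step}
If $\|z_{k+1}^*-z_k^*\|\le\sigma$, then
\[
E_{k+1}\le(1-\alpha\eta_\phi)E_k+\sigma+\alpha\,O(\delta+\sigma).
\]
\end{lemma}

\begin{proof}
Let $z':=z_{k+1}+\alpha(S_{k+1}u_k+j_{k+1}v_k)$. The added vector can be
moved inside the projection in [S3]: it is zero if $\chi_k=1$, and it
lies in the unprojected coordinates if $\chi_k=0$. Hence \eqref{eq:dec}
and \eqref{eq:fix} give, respectively,
\begin{align*}
z'&=\Pi_k\{\tilde z_k-\alpha\phi_k(z_k)
        +\alpha(1-T\chi_k)v_k-\alpha r_k\},\\
z_k^*&=\Pi_k\{z_k^*-\alpha\phi_k(z_k^*)+\alpha(1-T\chi_k)v_k\}.
\end{align*}
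(The primal argument in the second line is $x_k^*-\alpha T\chi_kv_k$.)
Subtracting, we see that \eqref{eq:firm} applies to $a:=z'-z_k^*$ and
\[
b:=\tilde z_k-z_k^*-\alpha[\phi_k(z_k)-\phi_k(z_k^*)]-\alpha r_k .
\]

Replacing $\phi_k(z_k)$ by $\phi_k(\tilde z_k)$ and dropping $r_k$
changes $b$ by $O(\alpha\delta)$. By \eqref{eq:mono}, the resulting
vector has squared norm at most $(1-2\alpha\eta_\phi+O(\alpha^2))E_k^2$.
Since $\sqrt t\le(1+t)/2$ and $E_k=O(1)$,
\begin{equation}\label{eq:b}
\|b\|\le(1-\alpha\eta_\phi)E_k+O(\alpha\delta).
\end{equation}

Next,
\[
\tilde z_{k+1}-z'=\alpha S_{k+1}(u_{k+1}-u_k)
+\alpha j_{k+1}(v_{k+1}-v_k).
\]
By Assumptions~\ref{a:smooth} and~\ref{a:var}, this has norm at most
$K\alpha(\|z_{k+1}-z_k\|+\sigma+e_f)$ with $K=O(1)$. Also
$z_k-z_{k+1}=b-a+O(\alpha)$, by the definitions of $a$ and $b$. The
triangle inequality now yields
\[
E_{k+1}\le\|a\|+K\alpha\|b-a\|+\sigma+\alpha\,O(\delta+\sigma).
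\]
By Cauchy--Schwarz and \eqref{eq:firm}, the first two terms sum to at
most $\sqrt{1+K^2\alpha^2}\,\|b\|=\|b\|+O(\alpha^2)$. Now apply
\eqref{eq:b}.
\end{proof}

\subsection{Tracking of the Desired Trajectory}

In \cite{chen}, $L_\phi$ denotes a Lipschitz constant of the maps
$\phi_k$. We need only that $L_\phi\ge\eta_\phi$.

\begin{theorem}[{\cite[Theorem 1]{chen}}]\label{thm:main}
Let $0<\alpha<2\eta_\phi/L_\phi^2$, and let
$\|z_{k+1}^*-z_k^*\|\le\sigma$ for all $k$. There is
$\epsilon_\phi=O(\alpha+\epsilon^2+e_f+e_y/\epsilon)$ such that, with
\[
c:=\sqrt{1-2\alpha\eta_\phi+\alpha^2L_\phi^2}<1,\qquad
\rho:=\frac{\alpha\epsilon_\phi+\sigma}{1-c},
\]
the errors $\Delta_k:=\|z_k-z_k^*\|$ satisfy
\begin{equation}\label{eq:all}
\Delta_k\le c^{k-1}\Delta_1+\rho\qquad\text{for all }k\ge1 .
\end{equation}
In particular, \eqref{eq:goal} holds. Convergence up to the error $\rho$
is Q-linear from period to period:
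\begin{equation}\label{eq:Q}
[\Delta_{k+T}-\rho]_+\le c^{T}[\Delta_k-\rho]_+,
\quad k\equiv1\!\!\pmod T .
\end{equation}
\end{theorem}

\begin{proof}
Since $L_\phi\ge\eta_\phi$, we have $1-c\le\alpha\eta_\phi$. By
Lemma~\ref{lem:taylor}, $\Delta_k\le R$ for some $R=O(1)$. If
$\sigma\ge\alpha\eta_\phi R$, then $\rho\ge R$ and both claims are
trivial.

Otherwise $\sigma=O(\alpha)$, and Lemma~\ref{lem:step} gives
\[
E_{k+1}\le cE_k+\alpha\epsilon_0+\sigma,\qquad\epsilon_0=O(\delta).
\]
Choose $K'=O(1)$ with $\Delta_k\le E_k+K'\alpha$, and set
$\epsilon_\phi:=\epsilon_0+K'\alpha\eta_\phi$. Summing the geometric
series,
\[
\Delta_k\le c^{k-1}\Delta_1+\frac{\alpha\epsilon_0+\sigma}{1-c}+K'\alpha
\le c^{k-1}\Delta_1+\rho .
\]
Finally, $E_{k+1}-\rho\le c(E_k-\rho)$ for every $k$, and $E_k=\Delta_k$
when $k\equiv1\pmod T$. This gives \eqref{eq:Q}.
\end{proof}

\section{Scope of the Theorem}\label{sec:scope}

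Our formulation makes explicit three points on which the wording of
\cite{chen} admits a stronger reading. We show that each of these
readings is false, and then record some variants covered by the proof.

In the examples, $f^{(k)}=0$, $p=d=1$, $C=D=I$, $g^{(k)}\equiv-1$, and
$\cD_k=\{0\}$, so the dual variable is absent. Unless stated otherwise,
$w_k=0$ and measurements are exact. In all three, $\sigma=0$, so the
right side of \eqref{eq:goal} is $O(\epsilon_\phi)$ as $\alpha\to0$.

\subsection{Measurement Error}

The noise term is written $O(e_y)$ in \cite{chen}. This agrees with
Theorem~\ref{thm:main} for fixed $\epsilon$, and the constant cannot be
independent of $\epsilon$. Take $n=T=1$, $\xi_k=1$, $\cX_k=[-3,3]$, and
$f_0(y)=y$, so that $x^*=-1$. Give $\hat y_k^\pm$ the errors $\pm e_y$,
with $e_y\le\epsilon$. Then $x^*-e_y/\epsilon$ is a fixed point of the
algorithm.

\subsection{Exogenous Input}

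In \cite{chen}, $e_f$ is meant to measure the time variation of the
Lagrangian, but it is defined with $y$ held fixed.
Assumption~\ref{a:var} holds $x$ fixed, which adds at most
$O(\sup_k\|D(w_{k+1}-w_k)\|)$ to $e_f$. This contribution is necessary.

Take $T=2$, $\cX_k=[-1,1]\times[0,1]$, and $f_0(a,b)=b^2/2$. Let
$\xi_k=(1,1)$ and $w_k=(0,3)$ for odd $k$. Let $\xi_k=(1,-1)$ and
$w_k=(0,1)$ for even $k$. The functions do not depend on $k$, and
$x_k^*=0$. Yet two steps from $x_1=(-1,0)$ lead to
$(-1-\alpha^2,\,-4\alpha+6\alpha^2)$, which is projected back to $x_1$
whenever $\alpha<2/3$. The error thus equals $1$ infinitely often.

\subsection{Projection at Every Step}\label{sec:every}

If the primal variable is projected at every step, the error can be of
order $\alpha^{2/3}$, whereas \eqref{eq:goal} with $\epsilon^2=\alpha$
would give $O(\alpha)$. Take $f_0(a,b,h)=h$ and the compact convex set
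\[
\cX=\{(a,b,h):\ a,h\in[0,1],\ b^2\le2ah\},
\]
so that $x^*=0$. Let $\xi_k/\sqrt2$ cycle through $(1,0,0)$, $(0,1,1)$,
$(1,0,0)$, $(0,-1,1)$, which satisfies Assumption~\ref{a:probe}. For
$\alpha<1$ and $\theta:=(1-\alpha)^2$, successive pairs of steps act on
$\cX$ by
\[
x\mapsto\proj_{\cX}\{\theta x-2\alpha(0,\pm1,1)\},
\]
with alternating signs. Define $s\in(0,1)$, $\mu$, and $t$ by
\begin{gather*}
s+\frac{1+\theta}{2(1-\theta)}s^3+\frac{s^4}{4}=1,\\
\mu:=\frac{2\alpha}{1-s^4/4},\qquad t:=\frac{\mu s^2}{2(1-\theta)}.
\end{gather*}
As $\alpha\to0$, we have $s^3\sim2\alpha$ and
$t\sim2^{-1/3}\alpha^{2/3}$. For small $\alpha$, the points
$x^\pm:=t(1,\pm s,s^2/2)$ therefore lie in $\cX$. With
$\nu:=(s^2/2,s,1)$, the definitions give, coordinate by coordinate,
\[
\theta x^+-2\alpha(0,1,1)=x^--\mu\nu .
\]
Now $\nu^\T x^-=0$, while $\nu^\T x\ge0$ on $\cX$ because
$s^2a/2+h\ge s\sqrt{2ah}\ge s|b|$. Hence the right side projects to
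$x^-$. By symmetry, the next two steps send $x^-$ back to $x^+$. Along
this periodic orbit, $\limsup_k\|x_k-x^*\|\ge t$.

\subsection{Variants Covered by the Proof}

\begin{remark}[Averaged iteration]
The inexact iteration of \cite[Sec.~IV-B]{chen}, whose primal direction
is the exact gradient plus a bounded error, is \eqref{eq:dec} without
the middle term. The proof applies with $S_k=0$ and gives
$\epsilon_\phi=O(\alpha+e_f+\sup_k\|r_k\|)$.
\end{remark}

\begin{remark}[Sampling]
Assumption~\ref{a:probe} is the sampled form of the integral condition in
\cite{chen}. Some condition on the samples is needed, since they could
all vanish. If a bounded periodic signal has sampled mean
$\Sigma\ne I$ in Assumption~\ref{a:probe}, use $\Sigma$ in place of $I$
in $S_k$ and move $(\Sigma-I)u_k$ into $r_k$. This adds the quadrature
error $\|\Sigma-I\|$ to $\delta$.
\end{remark}

\begin{remark}[Local modulus]
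Inequality \eqref{eq:mono} is used only for \eqref{eq:b}. It suffices to
have it for one pair $(\bar z,z_k^*)$ with $\bar z=z_k+O(\alpha)$. One
may take $\bar z=z_k$ or, for fixed sets, the nearest point of
$\cX\times\cD$. To see this, put $q:=\phi_k(\bar z)-\phi_k(z_k^*)$, so
that $b=\tilde z_k-z_k^*-\alpha q+O(\alpha\delta)$. If $E_k\le\alpha$,
then $q=O(\alpha)$ and \eqref{eq:b} is immediate. Otherwise $q=O(E_k)$
and $q^\T(\tilde z_k-z_k^*)\ge\eta_\phi E_k^2-O(\alpha E_k)$, and
expanding the square gives \eqref{eq:b} as before.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

The tracking theorem of \cite{chen} follows from Taylor's formula and a
single application of firm nonexpansiveness, once the iterate is shifted
by the partial sums of its two periodic gains. For the method that
projects at every step, the same bound fails on general convex sets. We
have not determined the worst-case order of the error for that method,
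or which constraint sets and exploration signals restore the order
$\alpha$.

\begin{thebibliography}{99}

\bibitem{chen}
Y.~Chen, A.~Bernstein, A.~Devraj, and S.~Meyn, ``Model-free primal-dual
methods for network optimization with application to real-time optimal
power flow,'' in \emph{Proc. American Control Conf.}, 2020;
arXiv:1909.13132.

\bibitem{bds}
A.~Bernstein, E.~Dall'Anese, and A.~Simonetto, ``Online primal-dual
methods with measurement feedback for time-varying convex optimization,''
\emph{IEEE Trans. Signal Process.}, vol.~67, 2019; arXiv:1804.05159.

\bibitem{kw}
J.~Kiefer and J.~Wolfowitz, ``Stochastic estimation of the maximum of a
regression function,'' \emph{Ann. Math. Statist.}, vol.~23, 1952.

\bibitem{spall}
J.~C. Spall, ``Multivariate stochastic approximation using a simultaneous
perturbation gradient approximation,'' \emph{IEEE Trans. Autom. Control},
vol.~37, 1992.

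\bibitem{bfmw}
S.~Bhatnagar, M.~C. Fu, S.~I. Marcus, and I.-J. Wang, ``Two-timescale
simultaneous perturbation stochastic approximation using deterministic
perturbation sequences,'' \emph{ACM Trans. Model. Comput. Simul.},
vol.~13, 2003.

\bibitem{kns}
J.~Koshal, A.~Nedi\'c, and U.~V. Shanbhag, ``Multiuser optimization:
Distributed algorithms and error analysis,'' \emph{SIAM J. Optim.},
vol.~21, 2011.

\bibitem{bccw}
A.~Bernstein, J.~Comden, Y.~Chen, and J.~Wang, ``Time-varying feedback
optimization for quadratic programs with heterogeneous gradient step
sizes,'' arXiv:2309.02618, 2023.

\bibitem{he}
Z.~He, S.~Bolognani, J.~He, F.~D\"orfler, and X.~Guan, ``Model-free
nonlinear feedback optimization,'' arXiv:2201.02395, 2022.

\bibitem{mb}
A.~Mehrnoosh and G.~Bianchin, ``Two-point random gradient-free methods
for model-free feedback optimization,'' arXiv:2509.11666, 2025.

\bibitem{pt}
J.~I. Poveda and A.~R. Teel, ``Hybrid set-seeking systems: Model-free
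feedback optimization via hybrid inclusions,'' arXiv:2512.15678, 2025.

\bibitem{bmp}
A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms
and Stochastic Approximations}. Springer, 1990.

\bibitem{zigzag}
``Stabilization and acceleration of single-observation gradient-free
optimization via state-dependent exploration and zig-zag probing,''
arXiv:2612.16645, 2026.

\bibitem{mkr20}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik, ``Random reshuffling:
Simple analysis with vast improvements,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{mkr21}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik, ``Proximal and federated
random reshuffling,'' arXiv:2102.06704, 2021.

\end{thebibliography}

\end{document}
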